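\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bD{\mathbb D}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cX{\mathcal X}
\def\eps{\varepsilon}
\def\sgn{\operatorname{sgn}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf Robust Order Execution with Convex Temporary Impact Costs: a Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear temporary price impact, \cite{Schied} found a formula with a single conditional expectation that gives the optimal execution strategy for every square-integrable semimartingale. He left the nonlinear case open. We classify all convex superlinear temporary impact costs according to how much of this robustness survives. The criterion is the expected cost plus a risk term that is linear in the position. Let $\rho_k$ be the fraction of the optimal improvement over VWAP that formulas with $k$ nested conditional expectations can guarantee for all order sizes, all filtrations, and all bounded semimartingale prices. Then $\rho_1=1$ if the marginal cost is affine, and $0<\rho_k<1$ for every $k$ if it is quasisymmetric but not affine. In all other cases, for instance with a bid--ask spread or a no-buy constraint, $\rho_k=0$ for every $k$. In the quasisymmetric case, which includes all power laws, we represent the optimal strategy by an explicit series. Its $k$th partial sum contains $k$ nested conditional expectations and loses at most the fraction $\theta^k$ of the optimal improvement, where $\theta<1$ depends only on the quasisymmetry constant. For nonlinear power laws, no sequence of formulas has a worst-case loss that decays faster than geometrically.
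\end{abstract}

\section{Introduction}

Two questions run through this paper, one on order execution and one on model uncertainty.

The first concerns the liquidation problem of \cite{BL} and \cite{AC}. When temporary price impact is linear, \cite{GS} solved a risk-adjusted version of this problem for geometric Brownian motion, and \cite{Schied} solved it for all square-integrable semimartingales. Measured price impact, however, is closer to a concave power law \citep{ATHL}. Remark~2 of \cite{Schied} leaves the problem open for nonlinear temporary impact and points out that a no-buy constraint leads to the same difficulty. We will give a series solution whenever the marginal impact cost is \emph{quasisymmetric} in the sense of \cite{BA}, which means that its increments over adjacent intervals of equal length are comparable. All power laws have this property. The solution needs neither Markovianity nor a partial differential equation, and it converges at a geometric rate that does not depend on the price model.

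The second question is what becomes of robustness. Under linear impact, the optimal strategy depends on the model only through one running forecast. Traders who agree on this forecast will trade identically, whatever else they believe. One can ask for less in two ways. One can admit forecasts of forecasts, up to some order $k$, and one can settle for a fixed fraction of the attainable gain. We will show that every convex superlinear cost falls into one of three classes. If the marginal cost is affine, first-order forecasts yield the entire gain. If it is quasisymmetric and not affine, they yield a fixed fraction, and higher orders reduce the worst-case loss at least geometrically but never to zero. Otherwise no finite order guarantees any positive fraction uniformly in the order size. Thus quasisymmetry, which enters our solution as a hypothesis, is also necessary for a solution of this kind.

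We treat one asset, and our criterion has no quadratic inventory term. The negative results are worst-case statements over models with drift and with information beyond the price history.

Section~\ref{Background} formulates the two problems and discusses earlier work. Section~\ref{Results} states the classification (Theorem~\ref{Tri}), the series solution from which its positive part follows (Theorem~\ref{Series}), and the sharpness of geometric convergence for power laws (Theorem~\ref{Power}). Section~\ref{Heur} explains how the series can be found, and Section~\ref{Proofs} contains the proofs.

\section{Background and problem formulation}\label{Background}

A trader holds $x_t$ shares at time $t$, where $x$ is absolutely continuous, $x_0=X$, and $x_T=0$. Transactions take place at the price
$$S^x_t=S^0_t+G(\dot x_t)+\gamma(x_t-x_0).$$
Here $S^0$ is the unaffected price, $G$ is the temporary impact function, and $\gamma\ge0$ measures permanent impact. The costs are $\cC(x)=\int_0^TS^x_t\dot x_t\,dt$, and for a constant $\lambda\ge0$ the trader minimizes
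\begin{equation}\label{criterion}
\bE\Big[\,\cC(x)+\lambda\int_0^Tx_tS^0_t\,dt\,\Big].
\end{equation}
For $\lambda=0$ these are the expected costs. For $\gamma=0$ we have the criterion of \cite{GS} in the form used by \cite{Schied}. When both constants are positive, their criterion contains the further term $\lambda\gamma\int_0^Tx_t^2\,dt$, which we do not consider.

Put $f(v):=vG(v)$ and $S_t:=S^0_t-\lambda\int_0^tS^0_s\,ds$. After an integration by parts, \eqref{criterion} becomes $\gamma X^2/2+J(x)$, where
$$J(x):=\bE\Big[\,\int_0^T\big(S_t\dot x_t+f(\dot x_t)\big)\,dt\,\Big].$$
The pathwise map $S^0\mapsto S$ is a bijection of the class of bounded semimartingales, so we work with $S$ from now on. Constraints on the trading rate are included by letting $f$ take the value $+\infty$.

If $S$ is a martingale and $f$ is convex, the VWAP strategy $x^0_t:=X(T-t)/T$ is optimal. We therefore call $J(x^0)-J(x)$ the \emph{gain} of $x$. Unlike $J$, the gain is unchanged when a constant is added to $S$. For $f(v)=\eta v^2$ and every semimartingale with $\bE[\sup_tS_t^2]<\infty$, Theorem~2 of \cite{Schied} states that the optimal strategy is the solution of
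\begin{equation}\label{linear}
\dot x_t=-\frac{x_t}{T-t}+\frac1{2\eta}\bigg(\bE\Big[\,\frac1{T-t}\int_t^TS_s\,ds\,\Big|\,\cF_t\,\Big]-S_t\bigg).
\end{equation}
(The $\sigma$-field $\cF_0$ is assumed trivial there, but the verification of optimality does not need this.) \cite{DG} later dispensed with the semimartingale property.

\begin{description}
\item[First problem:] Find a counterpart of \eqref{linear} for nonlinear impact and general price dynamics.
\end{description}

\cite{Almgren} solved deterministic problems with power-law impact, and \cite{AJK} treated homogeneous power costs with random coefficients and no price signal by backward equations. For general superlinear frictions, \cite{GR} proved existence and duality results. \cite{ABDNT} gave an iterative scheme for nonlinear propagator models, which converges under regularity and smallness conditions on the nonlinearity.

Expansions in nested conditional expectations are known in discrete time. For optimal stopping with payoffs in $[0,1]$, \cite{CG} obtain the error $1/(k+1)$ from $k$ levels of nesting. The gradient method of \cite{CCG} for packing problems uses a number of levels that is polynomial in the inverse accuracy. The dual iteration of \cite{CMLY} becomes exact after about as many steps as there are periods. Our series needs a number of levels that is logarithmic in the inverse \emph{relative} accuracy, in continuous time.

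\begin{description}
\item[Second problem:] For which costs $f$ is there a model-independent formula, with finitely many nested conditional expectations, that is always optimal? For which $f$ is there one that always earns a fixed fraction of the optimal gain?
\end{description}

The number of nestings corresponds to the rank of an adapted function in \cite{HK}. That information of bounded rank does not determine the values of optimal stopping problems is known; see \cite{BBP}. Our lower bounds use the same mechanism, namely news about the time at which other news will arrive.

\section{Main results}\label{Results}

Throughout, $f:\bR\to(-\infty,\infty]$ is convex and lower semicontinuous, is finite on some open interval, and satisfies $f(v)/|v|\to\infty$ as $|v|\to\infty$. We write $h$ for its right derivative and $f^*$ for its convex conjugate. The order size $X\in\bR$ is such that $f(-X/T)<\infty$.

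A \emph{model} consists of a filtered probability space $(\Omega,\cF,(\cF_t),\bP)$ satisfying the usual conditions and a progressively measurable process $S$ with
\begin{equation}\label{integrability}
\bE\Big[\,\int_0^T\big(f^*(S_t)+f^*(-S_t)\big)\,dt\,\Big]<\infty.
\end{equation}
The class $\cX(T,X)$ consists of all adapted, absolutely continuous $x$ with $x_0=X$, $x_T=0$, and $\bE[\int_0^Tf(\dot x_t)\,dt]<\infty$. By Fenchel's inequality, $J$ is finite on this class and its infimum $J^*$ is finite.

A \emph{formula of depth $k$} is a rule that generates processes $Z^1,\dots,Z^k$, each with countably many components, and then a strategy, by
$$Z^j_t=\bE\big[\,\Theta^j_t(S,Z^1,\dots,Z^{j-1})\,\big|\,\cF_t\,\big],\qquad x=\Theta(S,Z^1,\dots,Z^k).$$
Here $\Theta^j$ and $\Theta$ are measurable functionals of entire paths. They may depend on $f$, $T$, and $X$, but not on the model. This notion is generous, because $Z^1_t$ can already encode the whole conditional law of $S$ given $\cF_t$.

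For $k\ge1$, let $\rho_k(f)$ be the supremum of all $\rho\in[0,1]$ with the following property. For every $X$ there is a formula of depth $k$ which, in every model where $S$ is a bounded semimartingale, yields some $x\in\cX(T,X)$ with
$$J(x^0)-J(x)\ge\rho\,\big(J(x^0)-J^*\big).$$
Multiplying time and position by the same constant multiplies $J$ by that constant. Hence $\rho_k(f)$ does not depend on $T$.

We call $h$ \emph{quasisymmetric} with constant $M\ge1$ if $f$ is finite on $\bR$ and
\begin{equation}\label{QS}
\frac1M\big(h(v)-h(v-w)\big)\le h(v+w)-h(v)\le M\big(h(v)-h(v-w)\big),\qquad v\in\bR,\ w>0.
\end{equation}
Such a function has neither jumps nor intervals of constancy, so it is an increasing homeomorphism of $\bR$.

\begin{theorem}\label{Tri}
Exactly one of the following cases occurs.
\begin{enumerate}
\item[{\rm(a)}] The function $f$ is a quadratic polynomial. Then $\rho_k(f)=1$ for all $k\ge1$.
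\item[{\rm(b)}] The function $h$ is quasisymmetric and not affine. Then
$$1-\theta^k\le\rho_k(f)<1\qquad\text{for all $k\ge1$},$$
where $\theta\in(0,1)$ depends only on $M$.
\item[{\rm(c)}] The function $h$ is not quasisymmetric. Then $\rho_k(f)=0$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

Case (b) contains the power laws $f(v)=\eta|v|^p$ with $1<p\ne2$. Indeed, by homogeneity it suffices to take $w=1$ in \eqref{QS}, and then the ratio of the two increments is continuous, positive, and tends to $1$ as $|v|\to\infty$. Condition \eqref{QS} is also preserved under finite sums. Case (c) contains the cost $c|v|+\eta v^2$ with a half-spread $c>0$, as well as every cost with a no-buy constraint or a cap on the trading rate.

The lower bound in (b) comes from our solution of the first problem, which we describe next. Assume \eqref{QS} and put
$$b:=2M+1,\qquad\alpha:=\frac1{4b},\qquad\kappa:=\Big(1+\frac\alpha2\Big)^{1/b},\qquad\bD:=\{2^j\,|\,j\in\mathbb Z\}.$$
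For $v\in\bR$ and $w>0$ let
$$\Phi_v(w):=f(v+w)+f(v-w)-2f(v),\qquad\varphi_v(w):=\Phi_v(w)/w,$$
and let both functions vanish at $0$. By Lemma~\ref{QSLemma} below, $\varphi_v$ is an increasing bijection of $[0,\infty)$. We denote its inverse by $\psi_v$. For a positive rate process $\mu$ we use the forecasting operator
$$(\cA_\mu Z)_t:=\bE\Big[\,\int_t^T\mu_se^{-\int_t^s\mu_u\,du}Z_s\,ds\,\Big|\,\cF_t\,\Big],\qquad0\le t<T,$$
always in its right-continuous version. The forecast in \eqref{linear} corresponds to $\mu_t=1/(T-t)$.

We start from the VWAP strategy $x^0$, from $\psi^0:=\psi_{-X/T}$, and from the deterministic functions $Y^{0,\ell}$, $\ell\in\bD$, that are defined by
\begin{equation}\label{start}
\int_{Y^{0,\ell}_t}^\infty\frac{dr}{r\,\psi^0(r)}=\frac{\alpha(T-t)}\ell.
\end{equation}
Given $x^k$, $\psi^k$, and $(Y^{k,\ell})$, and two constants $\delta,\eps>0$, we set
\begin{align}
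\beta^k_t&:=S_t+h(\dot x^k_t),\qquad\mu^{k,\ell}_t:=\psi^k_t(Y^{k,\ell}_t)/\ell,\label{step1}\\
D^{k,\ell}&:=\cA_{\mu^{k,\ell}}\beta^k-\beta^k,\qquad Y^{k+1,\ell}:=(1-\alpha)\,\cA_{\mu^{k,\ell}}Y^{k,\ell},\label{step2}\\
\dot y^{k,\ell}_t&=\mu^{k,\ell}_t\Big(\ell\,\sgn(D^{k,\ell}_t)\,\ind{|D^{k,\ell}_t|>\delta Y^{k,\ell}_t}-y^{k,\ell}_t\Big),\qquad y^{k,\ell}_0=0,\label{step3}\\
x^{k+1}&:=x^k+\eps\sum_{\ell\in\bD}y^{k,\ell},\label{step4}\\
\psi^{k+1}_t(r)&:=\operatorname{median}\big\{\kappa^{-1}\psi^k_t(r),\ \psi_{\dot x^{k+1}_t}(r),\ \kappa\,\psi^k_t(r)\big\}.\label{step5}
\end{align}
Conditional expectations occur only in \eqref{step2}, so $x^k$ is given by a formula of depth $k$.

\begin{theorem}\label{Series}
Let $h$ be quasisymmetric with constant $M$. There are $\delta,\eps,\theta\in(0,1)$, depending only on $M$, such that the following holds for all $T$ and $X$ and in every model satisfying \eqref{integrability}. The strategies $x^k$ are well defined, belong to $\cX(T,X)$, and satisfy
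\begin{equation}\label{rate}
J(x^k)-J^*\le\theta^k\big(J(x^0)-J^*\big),\qquad k\ge0.
\end{equation}
The unique minimizer of $J$ in $\cX(T,X)$ is
$$x^*=x^0+\eps\sum_{k=0}^\infty\sum_{\ell\in\bD}y^{k,\ell},$$
where the trading rates converge in $L^1(dt\otimes\bP)$.
\end{theorem}

For $f(v)=\eta|v|^p$, condition \eqref{integrability} says that $S\in L^{p/(p-1)}(dt\otimes\bP)$. It holds in particular when $S^0$ is a geometric Brownian motion. For these costs, geometric convergence is the best possible.

\begin{theorem}\label{Power}
Let $f(v)=\eta|v|^p$ with $\eta>0$, $p>1$, and $p\ne2$. There are $\vartheta,\theta\in(0,1)$ such that
$$\vartheta^k\le1-\rho_k(f)\le\theta^k\qquad\text{for all $k\ge1$}.$$
Hence the smallest depth that guarantees the fraction $1-\epsilon$ of the optimal gain has exact order $\log(1/\epsilon)$ as $\epsilon\downarrow0$.
\end{theorem}

\begin{remark}
We list what these results do and do not provide.
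\begin{itemize}
\item[+] The rate in \eqref{rate} is independent of the horizon, the order size, the size of the price signal, and the filtration. No bound on $f''$ from above or below is needed.
\item[+] The first step already earns a fixed fraction of the optimal gain. It uses only forecasts of price averages with deterministic weights.
\item[--] Our constant $\theta$ is very close to $1$, and we have not determined the best base in Theorem~\ref{Power}. Depth is also not running time. We make no claim on the cost of evaluating \eqref{step2}.
\item[--] The upper bounds on $\rho_k$ do not address subclasses such as martingale $S^0$ or natural filtrations. The order size in our examples may depend on $k$ and on the desired ratio.\hfill$\diamondsuit$
\end{itemize}
\end{remark}

\section{Heuristic derivation of the solution}\label{Heur}

This section is motivation only and is not used in the proofs.

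Let $x$ be the current strategy, and let $\beta=S+h(\dot x)$ be its marginal price. Adding a round trip $y$ earns $-\bE\int\beta_t\dot y_t\,dt$ and causes an extra cost comparable to $\bE\int\Phi_{\dot x_t}(|\dot y_t|)\,dt$. If this residual problem can always be solved up to a constant factor, repetition gives geometric convergence. This is the iterative refinement principle of \cite{AKPS}. The functions $\Phi_v$ play the role of the shifted Young functions used for the $p$-Laplace equation, and Lemma~\ref{QSLemma}(c) is a version of the change-of-shift inequality of \cite{DK}.

The residual problem has random liquidity, and its cost is not homogeneous. The right way to unwind a position therefore depends on its size. Let $Y^\ell_t$ be the price concession needed to unwind an additional lot of $\ell$ shares. At this concession one can trade at the speed $\psi_t(Y^\ell_t)$, so the lot decays at the rate $\mu^\ell=\psi(Y^\ell)/\ell$. As liquidity is used up, $Y^\ell$ should grow on average at a rate comparable to $\mu^\ell$. A share that is bought now and unwound at the rate $\mu^\ell$ earns $D^\ell=\cA_{\mu^\ell}\beta-\beta$. It thus seems reasonable to build up the lot whenever $|D^\ell|$ exceeds a small multiple of $Y^\ell$. This is \eqref{step3}.

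Proposition~\ref{Key} will show that doing so for all dyadic lot sizes at once solves the residual problem up to a constant factor. Its two-sided estimate by a sum over scales is similar in spirit to Wolff's inequality in nonlinear potential theory \citep{HW}.

The concessions $Y^\ell$ belong to a stochastic control problem of their own, and we cannot afford to solve it anew in every step. This is the reason for \eqref{step5}, which lets the liquidity change by at most the factor $\kappa$. One forecast then suffices to bring $Y^\ell$ up to date. The resulting lag causes an error that is a geometrically discounted sum of earlier optimality gaps, and this can be absorbed.

\section{Proofs}\label{Proofs}

Until the end of the proof of Theorem~\ref{Series} we assume \eqref{QS}, and $c,C,C_1,\dots$ denote positive constants that depend only on $M$. We write $\av Z:=\bE[\int_0^TZ_t\,dt]$. A process $Z$ on $[0,T)$ \emph{has drift} $a$ if $Z-\int_0^\cdot a_t\,dt$ is a martingale on $[0,T)$.

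\begin{lemma}\label{QSLemma}
Let $v,v'\in\bR$, $w>0$, $s\ge1$, and $0<\zeta\le1$.
\begin{enumerate}
\item[{\rm(a)}] $s^{1/b}\le\varphi_v(sw)/\varphi_v(w)\le s^b$, and the same holds for $\psi_v$.
\item[{\rm(b)}] $\Phi_v(w)/(1+M)\le f(v\pm w)-f(v)\mp h(v)w\le\Phi_v(w)$, and $|h(v\pm w)-h(v)|\le C\varphi_v(w)$.
\item[{\rm(c)}] $\Phi_{v'}(w)\le C\zeta^{-b}\Phi_v(w)+C\zeta\,\Phi_v(|v-v'|)$.
\item[{\rm(d)}] $\av{\Phi_{\dot x}(|\dot x-\dot x'|)}\le C\big(J(x)+J(x')-2J^*\big)$ for $x,x'\in\cX(T,X)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} Let $\omega_v(w):=h(v+w)-h(v-w)$, so that $\varphi_v(w)=w^{-1}\int_0^w\omega_v(r)\,dr$. By \eqref{QS}, $\omega_v(2w)/\omega_v(w)\in[1+1/M,1+M]$. Splitting the integral at $w/2$ gives
$$\frac1{2M+2}\,\omega_v(w)\le\varphi_v(w)\le\frac{2M+1}{2M+2}\,\omega_v(w).$$
Hence $w\varphi_v'/\varphi_v=\omega_v/\varphi_v-1\in[1/b,b]$. This proves (a) and the second part of (b). The two expressions in the middle of the first part of (b) have sum $\Phi_v(w)$, and their ratio lies in $[1/M,M]$ by \eqref{QS}.

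If $|v-v'|\le w$, then $\varphi_{v'}(w)\le\omega_v(2w)\le C\varphi_v(w)$. Put $d:=|v-v'|$. For $w\le\zeta d$ we get $\Phi_{v'}(w)\le\zeta d\,\varphi_{v'}(d)\le C\zeta\Phi_v(d)$. For $w>\zeta d$ we get $\varphi_{v'}(w)\le C\varphi_v(w/\zeta)\le C\zeta^{-b}\varphi_v(w)$. This proves (c).

Finally, with $\bar v=(v+v')/2$ we have $\Phi_v(d)\le C\Phi_{\bar v}(d/2)=C(f(v)+f(v')-2f(\bar v))$. Since $J((x+x')/2)\ge J^*$, (d) follows.\qed

\bigskip

A \emph{liquidity field} is a progressively measurable family $(\psi_t)$ of increasing bijections of $[0,\infty)$ that satisfy the bounds in Lemma~\ref{QSLemma}(a), and for which $\psi_t(r)/\psi^0(r)$ lies between two positive constants. We write $\varphi_t:=\psi_t^{-1}$. Distinguishing whether or not $w\le\zeta\psi_t(r)$ gives Young's inequality in the form
\begin{equation}\label{Young}
rw\le\zeta\,r\psi_t(r)+\zeta^{-b}w\varphi_t(w),\qquad r,w\ge0,\ 0<\zeta\le1.
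\end{equation}
A \emph{gauge} for $\psi$ is a family $(Y^\ell)_{\ell\in\bD}$ of positive c\`adl\`ag adapted processes on $[0,T)$ with the following two properties, where
$$w^\ell_t:=\psi_t(Y^\ell_t),\qquad\mu^\ell:=w^\ell/\ell,\qquad\cA^\ell:=\cA_{\mu^\ell}.$$
\begin{itemize}
\item $Y^\ell$ has drift $\nu^\ell\mu^\ell Y^\ell$ for a process $\nu^\ell$ with values in $[\alpha/2,2\alpha]$.
\item $(T-t)\mu^\ell_t$ lies between two positive constants.
\end{itemize}
The unspecified constants in these two definitions serve only qualitative purposes and will not enter $C$. They imply that $Y^\ell$ is bounded away from zero, and bounded on $[0,T']$ for each $T'<T$.

\begin{lemma}\label{Gauge}
Let $(Y^\ell)$ be a gauge for a liquidity field $\psi$.
\begin{enumerate}
\item[{\rm(a)}] $Y^\ell=\cA^\ell((1-\nu^\ell)Y^\ell)$. In particular, $\cA^\ell Y^\ell\le2Y^\ell$.
\item[{\rm(b)}] $Y^{\ell'}\le C(\ell'/\ell)^{1/b}\,Y^\ell$ whenever $\ell'\le2\ell$.
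\item[{\rm(c)}] The processes $(1-\alpha)\cA^\ell Y^\ell$ form a gauge for every liquidity field $\widetilde\psi$ with $\kappa^{-1}\psi\le\widetilde\psi\le\kappa\psi$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} We omit the index $\ell$ and put $a:=\nu\mu\le\mu/2$.

(a) Let $\bar\mu\ge\mu$ be a rate for which $(T-t)\bar\mu_t$ is bounded, and let $R_t:=e^{-\int_0^t\bar\mu}\,Y_t$. This positive process has drift $-(\bar\mu-a)R\le-\bar\mu R/2$, so $\av{\bar\mu R}<\infty$. Since $(T-t)\bar\mu_t$ is bounded away from zero, the decreasing function $\bE[R_t]$ must tend to $0$ as $t\uparrow T$. Therefore
\begin{equation}\label{resolvent}
Y=\cA_{\bar\mu}\big((1-a/\bar\mu)Y\big).
\end{equation}
Now take $\bar\mu=\mu$.

(b) Let primes refer to $\ell'$. Put $s:=8\ell'/\ell$ and $r_0:=\max\{s^b,s^{1/b}\}$. The essential supremum $\varrho$ of $Y'/Y$ is finite. Where $Y'/Y>r_0$, we have $w'/w\ge s$ and hence $a'\ge2a$. Choose $\bar\mu_t=L/(T-t)$ with a constant $L$ so large that $\bar\mu\ge\max\{\mu,\mu'\}$. Then $a/\bar\mu\in[\epsilon,1/2]$ for some $\epsilon>0$, and so
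$$\frac{(1-a'/\bar\mu)Y'}{(1-a/\bar\mu)Y}\le\max\{2r_0,(1-\epsilon)\varrho\}.$$
By \eqref{resolvent} for $Y$ and $Y'$, the right-hand side is an upper bound for $\varrho$. Hence $\varrho\le2r_0$, which gives (b).

(c) By (a), $\bar\nu:=1-Y/\cA Y$ takes values in $[\alpha/2,2\alpha]$. The process $\cA Y$ has drift $\mu(\cA Y-Y)=\bar\nu\mu\,\cA Y$. Thus $\widetilde Y:=(1-\alpha)\cA Y$ has drift $\widetilde\nu\,\widetilde\psi(\widetilde Y)\widetilde Y/\ell$, where
$$\widetilde\nu=\bar\nu\,\frac{\psi(Y)}{\psi(\widetilde Y)}\cdot\frac{\psi(\widetilde Y)}{\widetilde\psi(\widetilde Y)},\qquad\frac Y{\widetilde Y}=\frac{1-\bar\nu}{1-\alpha}.$$
At each point, $\bar\nu\,\psi(Y)/\psi(\widetilde Y)=\bar\nu\big(\frac{1-\bar\nu}{1-\alpha}\big)^e$ for some $e\in[1/b,b]$. For fixed $e$, this expression increases in $\bar\nu\in[0,2\alpha]$, because $2\alpha\le1/(b+1)$. So it lies between
$$\frac\alpha2\Big(\frac{1-\alpha/2}{1-\alpha}\Big)^{1/b}\ge\frac\alpha2\,\kappa\qquad\text{and}\qquad2\alpha\Big(\frac{1-2\alpha}{1-\alpha}\Big)^{1/b}\le\frac{2\alpha}\kappa.$$
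It follows that $\widetilde\nu\in[\alpha/2,2\alpha]$. The second property of a gauge holds since $Y/\widetilde Y\in[1/2,2]$.\qed

\bigskip

By part (b), each of $Y^\ell$, $w^\ell$, and $\mu^\ell$ changes by at most a factor $C$ when $\ell$ is doubled. Moreover, $Y^\ell$ and $w^\ell$ grow geometrically along $\bD$, so that
\begin{equation}\label{geometric}
\sum_{\ell'\le\ell}Y^{\ell'}\le CY^\ell,\qquad\sum_{\ell'\le\ell}w^{\ell'}Y^{\ell'}\le Cw^\ell Y^\ell,\qquad\sum_\ell w^\ell\ind{w^\ell\le r}\le Cr.
\end{equation}
A \emph{round trip} is an adapted, absolutely continuous process $y$ with $y_0=y_T=0$ and
$$\cE(y):=\av{|\dot y|\,\varphi(|\dot y|)}<\infty.$$
By Lemma~\ref{QSLemma}(a) and (b), the round trips form the vector space $\cX(T,X)-x^0$, whatever the liquidity field. The following proposition is the main step.

\begin{proposition}\label{Key}
Let $(Y^\ell)$ be a gauge for a liquidity field $\psi$, let $\beta$ be progressively measurable with $\av{|\beta|\psi(|\beta|)}<\infty$, and let $0<\delta<1$. Put $\cL(y):=-\av{\beta\dot y}$ and
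$$D^\ell:=\cA^\ell\beta-\beta,\qquad\sigma^\ell:=\sgn(D^\ell)\ind{|D^\ell|>\delta Y^\ell},\qquad q^\ell:=w^\ell\sigma^\ell D^\ell,\qquad Q:=\sum_\ell\av{q^\ell}.$$
Let $y^\ell$ solve $\dot y^\ell=\mu^\ell(\ell\sigma^\ell-y^\ell)$ with $y^\ell_0=0$. Then $Q<\infty$, and $\hat y:=\sum_\ell y^\ell$ is a round trip with
\begin{equation}\label{attain}
\cL(\hat y)=Q,\qquad\cE(\hat y)\le CQ/\delta.
\end{equation}
Moreover, every round trip $y$ satisfies
\begin{equation}\label{dominate}
\cL(y)\le CQ+C\delta\,\cE(y).
\end{equation}
\end{proposition}

\noindent{\bf Proof:} \emph{Step 1: integrability.} Fix $\epsilon>0$ and put $B^\ell:=|\beta|\ind{|\beta|>\epsilon Y^\ell}$. By \eqref{geometric},
$$\sum_\ell\av{w^\ell B^\ell}\le C\av{|\beta|\psi(|\beta|/\epsilon)}<\infty.$$
Lemma~\ref{Gauge}(a) gives $\cA^\ell|\beta|\le2\epsilon Y^\ell+\cA^\ell B^\ell$. Hence $m^\ell:=\cA^\ell\beta$ is well defined. It has drift $\mu^\ell D^\ell$, and
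\begin{equation}\label{terminal}
\bE\big[(|m^\ell_t|-2\epsilon Y^\ell_t)^+\big]\le\bE\Big[\int_t^T\mu^\ell_sB^\ell_s\,ds\Big]\longrightarrow0\qquad\text{as $t\uparrow T$.}
\end{equation}
For $\epsilon=\delta/6$ we have $|\beta|+\cA^\ell|\beta|\le2(B^\ell+\cA^\ell B^\ell)$ on $\{\sigma^\ell\ne0\}$. Fubini's theorem gives $\av{\mu^\ell\cA^\ell B^\ell}\le\av{\mu^\ell B^\ell}$. Therefore
\begin{equation}\label{absolute}
Q\le\sum_\ell\av{w^\ell|\sigma^\ell|\big(|\beta|+\cA^\ell|\beta|\big)}<\infty.
\end{equation}

\emph{Step 2: proof of \eqref{attain}.} We have $y^\ell_t=\int_0^te^{-\int_s^t\mu^\ell}w^\ell_s\sigma^\ell_s\,ds$. Thus $|y^\ell|\le\ell$ and $|\dot y^\ell|\le2w^\ell$. By Fubini's theorem and Lemma~\ref{Gauge}(a),
$$\av{\mu^\ell Y^\ell|y^\ell|}\le\av{w^\ell|\sigma^\ell|\,\cA^\ell Y^\ell}\le2\av{w^\ell|\sigma^\ell|Y^\ell}\le2\av{q^\ell}/\delta.$$
It follows that $\av{Y^\ell|\dot y^\ell|}\le3\av{q^\ell}/\delta$. In particular, $\dot y^\ell_t$ and $y^\ell_t/(T-t)$ are a.s.\ integrable over $[0,T)$, which forces $y^\ell_T=0$. Using \eqref{absolute} to justify Fubini's theorem once more, we find
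$$\cL(y^\ell)=\av{\beta\mu^\ell y^\ell}-\av{\beta w^\ell\sigma^\ell}=\av{w^\ell\sigma^\ell(m^\ell-\beta)}=\av{q^\ell}.$$

Let $u$ be the sum of finitely many $|\dot y^\ell|$. By \eqref{geometric}, the terms with $w^\ell\le cu$ contribute at most $u/2$ if $c$ is small. For the other terms, $Y^\ell\ge\varphi(cu)\ge c^b\varphi(u)$. Hence $u\varphi(u)\le C\sum_\ell Y^\ell|\dot y^\ell|$. By monotone convergence, the full sum $u=\sum_\ell|\dot y^\ell|$ satisfies $\av{u\varphi(u)}\le CQ/\delta$. Now \eqref{attain} follows from \eqref{Young} and dominated convergence.

\emph{Step 3: reduction of \eqref{dominate}.} Let $\tau_n$ be the minimum of $T-1/n$ and the first time at which $\int_0^t|\dot y_s|\,ds=n$. Let $y^{(n)}$ follow $y$ until $\tau_n$, go linearly to zero at time $(\tau_n+T)/2$, and stay there. The function $w\varphi_t(w)$ is comparable to the deterministic convex function $\Phi_{-X/T}(w)$. By Jensen's inequality, the part of $\cE(y^{(n)})$ that accrues after $\tau_n$ is at most a fixed multiple of the corresponding part of $\cE(y)$, which tends to zero. So $\cE(y^{(n)})\to\cE(y)$, and $\cL(y^{(n)})\to\cL(y)$ by \eqref{Young}.

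We may thus assume that $y$ has uniformly bounded total variation and vanishes on some interval $[T',T]$ with $T'<T$. For every round trip $z$ of this kind, integration by parts and optional projection give
\begin{equation}\label{parts}
-\av{Z\dot z}=\bE\Big[\int_0^Tz_t\,dA_t\Big]
\end{equation}
whenever, on $[0,T']$, the process $Z$ is the sum of a martingale and a process $A$ of integrable variation.

\emph{Step 4: a Hardy inequality.} We cut $y$ into the layers $z^\ell:=\sgn(y)\min\{(|y|-\ell)^+,\ell\}$. If $y_t\ne0$, let $\ell(t)\in\bD$ be defined by $\ell(t)<|y_t|\le2\ell(t)$, and put $\bar Y_t:=Y_t^{\ell(t)}$. Otherwise put $\bar Y_t:=0$. Then $\dot z^\ell_t=\dot y_t\ind{\ell(t)=\ell}$ almost everywhere. By \eqref{parts},
$$\sum_\ell\av{|z^\ell|\,\nu^\ell\mu^\ell Y^\ell}\le\av{\bar Y|\dot y|}.$$
The term with $\ell=\ell(t)/2$ shows that the left-hand side is at least $c\av{\bar Y\psi(\bar Y)}$. This quantity is finite by Step~3. Hence \eqref{Young} with small $\zeta$ yields
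\begin{equation}\label{Hardy}
\av{\bar Y\psi(\bar Y)}\le C\cE(y).
\end{equation}

\emph{Step 5: forecasts for neighboring lot sizes.} The difference $\Delta^\ell:=m^\ell-m^{2\ell}$ has drift $\mu^\ell\Delta^\ell+(\mu^\ell-\mu^{2\ell})D^{2\ell}$, and
$$|\mu^\ell-\mu^{2\ell}|\,|D^{2\ell}|\le C_1\big(\delta\mu^\ell Y^\ell+q^{2\ell}/\ell\big).$$
Put $K:=2(C_1+1)$ and $U_\pm:=\pm\Delta^\ell-K\delta Y^\ell$. Since $\nu^\ell\le1/2$, the drift of $U_\pm$ is at least
$$\mu^\ell U_\pm+\delta\mu^\ell Y^\ell-C_1q^{2\ell}/\ell.$$
By the Tanaka--Meyer formula \citep[Section~IV.7]{Protter}, $U^+-\int\ind{U_{t-}>0}\,dU_t$ is increasing for every semimartingale $U$. Our processes are of class (D) on compact subintervals of $[0,T)$. The Doob--Meyer decomposition therefore gives
$$(U_\pm)^+=N+A-\frac{C_1}\ell\int_0^\cdot q^{2\ell}_t\,dt,\qquad dA_t\ge\delta\mu^\ell_tY^\ell_t\ind{U_{\pm,t}>0}\,dt,$$
with $A_0=0$ and a martingale $N$ with $N_0\ge0$. By \eqref{terminal} for $\ell$ and $2\ell$ with small $\epsilon$, the left-hand side tends to $0$ in $L^1$ as $t\uparrow T$. Hence $\bE[A_{T-}]\le C_1\av{q^{2\ell}}/\ell$.

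Consequently, $e^\ell:=(U_+)^+-(U_-)^+$ is the sum of a martingale and a process whose expected total variation is at most $C\av{q^{2\ell}}/\ell$. We also obtain
\begin{equation}\label{excess}
|\Delta^\ell-e^\ell|\le K\delta Y^\ell,\qquad|e^\ell_t|\le\frac C\ell\,\bE\Big[\int_0^Tq^{2\ell}_s\,ds\,\Big|\,\cF_t\Big].
\end{equation}
Call $\ell$ \emph{active} at a point of $[0,T)\times\Omega$ if $\sigma^\ell\ne0$ or $e^\ell\ne0$ there. The lower bound on $dA$ and the definition of $q^\ell$ give
\begin{equation}\label{active}
\sum_\ell\av{w^\ell Y^\ell\ind{\ell\text{ active}}}\le CQ/\delta.
\end{equation}
In particular, the set of active lot sizes is bounded above almost everywhere.

\emph{Step 6: proof of \eqref{dominate}.} Fix $\ell_0\in\bD$. On $\{|y_t|>\ell_0\}$ we define $R_t$ by
\begin{equation}\label{split}
\beta_t=m_t^{\ell(t)}-\sum_{\ell\ge\ell(t)}e^\ell_t+R_t.
\end{equation}
We multiply by $-\dot y_t\ind{|y_t|>\ell_0}$, integrate, and estimate the three terms.

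By \eqref{parts}, \eqref{geometric}, and \eqref{Hardy}, the first term contributes
$$\sum_{\ell\ge\ell_0}\av{z^\ell\mu^\ell D^\ell}\le\sum_\ell\av{q^\ell+\delta w^\ell Y^\ell\ind{|y|>\ell}}\le Q+C\delta\,\cE(y).$$

The second term contributes $\sum_{\ell\ge\ell_0}\av{e^\ell\sum_{\ell_0\le\ell'\le\ell}\dot z^{\ell'}}$. The interchange of sum and integral is justified by \eqref{excess} and the bound on the total variation of $y$. Since $|\sum_{\ell_0\le\ell'\le\ell}z^{\ell'}|\le2\ell$, Step~5 and \eqref{parts} bound this contribution by $CQ$.

For the third term, let $\ell^*\ge\ell(t)$ be the smallest lot size such that no $\ell\ge\ell^*$ is active. Telescoping gives
$$R=-D^{\ell^*}-\sum_{\ell(t)\le\ell<\ell^*}(\Delta^\ell-e^\ell),$$
so $|R|\le C\delta Y^{\ell^*}$ by \eqref{excess} and \eqref{geometric}. Either $\ell^*=\ell(t)$, or $\ell^*/2$ is active. Thus
$$Y^{\ell^*}\psi(Y^{\ell^*})\le\bar Y\psi(\bar Y)+C\sum_\ell w^\ell Y^\ell\ind{\ell\text{ active}}.$$
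By \eqref{Young} with $\zeta=1$, \eqref{Hardy}, and \eqref{active}, the third term contributes at most $C\delta\,\cE(y)+CQ$.

Finally, let $\ell_0\downarrow0$. Since $\dot y=0$ almost everywhere on $\{y=0\}$, dominated convergence on the left-hand side of \eqref{split} yields \eqref{dominate}.\qed

\bigskip

\noindent{\bf Proof of Theorem \ref{Series}:} Write $v^k:=\dot x^k$ and $\Gamma_k:=J(x^k)-J^*$. We first check that the recursion is well defined.

Differentiating \eqref{start} gives $\dot Y^{0,\ell}=\alpha\mu^{0,\ell}Y^{0,\ell}$. By Lemma~\ref{QSLemma}(a), $\alpha(T-t)\mu^{0,\ell}_t\in[1/b,b]$. So $(Y^{0,\ell})$ is a gauge for $\psi^0$. Suppose that $x^k\in\cX(T,X)$ and that $(Y^{k,\ell})$ is a gauge for the liquidity field $\psi^k$. Testing $f^*(\pm r)$ at $v^0\pm\psi^0(r)$ shows that
$$r\psi^0(r)\le f^*(r)+f^*(-r)+2f(v^0).$$
Together with \eqref{integrability} and Lemma~\ref{QSLemma}(b), this gives $\av{|\beta^k|\psi^k(|\beta^k|)}<\infty$. Proposition~\ref{Key} now shows that $x^{k+1}\in\cX(T,X)$. The bounds in Lemma~\ref{QSLemma}(a) are preserved under maxima and minima, so $\psi^{k+1}$ is a liquidity field. By Lemma~\ref{Gauge}(c), $(Y^{k+1,\ell})$ is a gauge for it.

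We prove \eqref{rate} by induction, for some $\theta\in[\kappa^{-1/(2b^2)},1)$ to be chosen below. Assume that $\Gamma_j\le\theta^j\Gamma_0$ for $j\le k$, and put $\bar\Gamma:=\theta^k\Gamma_0$. Let $\cE$, $\cL$, $Q$, and $\hat y$ be as in Proposition~\ref{Key} for the data of step $k$.

We begin by comparing $\cE$ with the true residual cost. From \eqref{step5} we obtain inductively
$$\min_{0\le j\le k}\kappa^j\psi_{v^{k-j}}\le\psi^k\le\max_{0\le j\le k}\kappa^{-j}\psi_{v^{k-j}}.$$
Passing to the inverse $\varphi^k$ of $\psi^k$ and using Lemma~\ref{QSLemma}(a), we find
\begin{equation}\label{lag}
\min_{0\le j\le k}\kappa^{j/b}\,\Phi_{v^{k-j}}(w)\le w\varphi^k(w)\le\max_{0\le j\le k}\kappa^{-j/b}\,\Phi_{v^{k-j}}(w).
\end{equation}
Put
$$d_j:=\big(\Phi_{v^k}+\Phi_{v^{k-j}}\big)\big(|v^k-v^{k-j}|\big),\qquad d:=\sum_{j=0}^k\kappa^{-j/b^2}d_j.$$
Lemma~\ref{QSLemma}(d) gives $\av{d_j}\le C\theta^{-j}\bar\Gamma$, and so $\av d\le C\bar\Gamma$ by the restriction on $\theta$. Lemma~\ref{QSLemma}(c) with $\zeta=1$ and the upper bound in \eqref{lag} give $w\varphi^k(w)\le C\Phi_{v^k}(w)+Cd$. Next, let $j$ attain the minimum in \eqref{lag}. Lemma~\ref{QSLemma}(c) with $\zeta=\kappa^{-j/b^2}$ gives $\Phi_{v^k}(w)\le Cw\varphi^k(w)+Cd$. Hence every round trip satisfies
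\begin{equation}\label{compare}
\cE(y)\le C\av{\Phi_{v^k}(|\dot y|)}+C\bar\Gamma,\qquad\av{\Phi_{v^k}(|\dot y|)}\le C\cE(y)+C\bar\Gamma.
\end{equation}

Take $x\in\cX(T,X)$ with $J(x)\le J(x^k)$, and let $y:=x-x^k$. Convexity gives $J(x^k)-J(x)\le\cL(y)$. Lemma~\ref{QSLemma}(d) and \eqref{compare} give $\cE(y)\le C\bar\Gamma$. Using \eqref{dominate} and letting $J(x)\to J^*$, we obtain $\Gamma_k\le C_2Q+C_2\delta\bar\Gamma$ with some $C_2\ge1$. We choose $\delta:=1/(2C_2)$, so that
$$Q\ge(\Gamma_k-\bar\Gamma/2)/C_2.$$
On the other hand, Lemma~\ref{QSLemma}(a) and (b), \eqref{attain}, and \eqref{compare} show that for $0<\eps<1$,
$$\Gamma_{k+1}\le\Gamma_k-\eps Q+\eps^{1+1/b}\av{\Phi_{v^k}(|\dot{\hat y}|)}\le\Gamma_k-\eps Q+C_3\eps^{1+1/b}(Q+\bar\Gamma).$$
The constants $C_2$ and $C_3$ do not depend on $k$, $\eps$, or the choice of $\theta$ in the stated range. Take $\eps$ so small that $C_3\eps^{1/b}\le1/(8C_2)$ and that $\theta:=1-\eps/(8C_2)$ lies in this range. Then
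$$\Gamma_{k+1}\le\Gamma_k-\frac\eps2Q+\frac\eps{8C_2}\bar\Gamma\le\Big(1-\frac\eps{2C_2}\Big)\Gamma_k+\frac{3\eps}{8C_2}\bar\Gamma\le\theta\bar\Gamma.$$
This proves \eqref{rate}.

For $j\ge k$ and $0<\zeta\le1$, Lemma~\ref{QSLemma}(c) and (d) now give
$$\av{\Phi_{v^0}(|v^j-v^k|)}\le C(\zeta^{-b}\theta^k+\zeta)\Gamma_0.$$
By Jensen's inequality, $(v^k)$ is therefore a Cauchy sequence in $L^1(dt\otimes\bP)$. Let $x^*$ be the strategy whose rate is the limit. The sequence $\av{f(v^k)}$ is bounded by Lemma~\ref{QSLemma}(b) and (d), and $Sv+f(v)\ge-f^*(-S)$. Fatou's lemma thus gives $x^*\in\cX(T,X)$ and $J(x^*)=J^*$. Uniqueness follows from Lemma~\ref{QSLemma}(d).\qed

\bigskip

All upper bounds on $\rho_k$ come from one pair of models. Let $\xi_0,\dots,\xi_k$ be independent fair signs on the finite space $\{-1,1\}^{k+1}$. A further, deterministic sign $\xi_{k+1}$ labels the two models. Divide $[0,T]$ into consecutive intervals $I_{k+2},I_{k+1},\dots,I_0$, each closed on the left. The first interval $I_{k+2}$ may be empty.

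On $I_{k+2}$, the $\sigma$-field $\cF_t$ is trivial. For $t\in I_i$ with $i\le k+1$, it is generated by $\xi_i,\dots,\xi_{k+1}$ and, if $i\ge1$, by $\xi_{i-1}\ind{\xi_i=1}$. Thus $\xi_i$ decides whether $\xi_{i-1}$ is revealed at the beginning or at the end of $I_i$.

The price is the same in both models. It equals a constant $s_i$ on $I_i$ for $i\ge1$. On $I_0$ it is one of two right-continuous step functions, selected by $\xi_0$. Let $J^*_\pm$ be the minimal costs when $\xi_{k+1}=\pm1$.

\begin{lemma}\label{Two}
If $J^*_+<J(x^0)$, then $\displaystyle\rho_k(f)\le\frac{J(x^0)-J^*_-}{J(x^0)-J^*_+}$.
\end{lemma}

\noindent{\bf Proof:} Let $W$ be a function of $\xi_0,\dots,\xi_{j-1}$, where $1\le j\le k$, and let $t\in I_i$. If $i>j$, then $\bE[W|\cF_t]=\bE[W]$. If $i\le j$, we obtain $\bE[W|\cF_t]$ by averaging over the signs with index less than $i-1$, and also over $\xi_{i-1}$ when $i\ge1$ and $\xi_i=-1$. In either case, the result is a function of $\xi_0,\dots,\xi_j$ that is the same in both models.

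By induction, a formula of depth $k$ produces the same process $x$ in both models. Since $x$ is admissible for $\xi_{k+1}=-1$, we have $J(x)\ge J^*_-$. Now evaluate its gain in the model with $\xi_{k+1}=1$.\qed

\bigskip

\noindent{\bf Proof of Theorem \ref{Tri}:} Part (a) follows from \eqref{linear}, since affine terms of $f$ do not affect gains. The lower bound in (b) follows from Theorem~\ref{Series}.

\emph{The upper bound in {\rm(b)}.} By scaling, we may choose the lengths $\tau_i$ of the intervals $I_i$ freely. Let $I_{k+2}$ be empty. Let $V_i^\pm(x)$ be the minimal expected cost of liquidating $x$ shares during $I_i\cup\dots\cup I_0$, given $\xi_i=\pm1$. Then $J^*_\pm=V^\pm_{k+1}(X)$. For $i\ge1$, a constant rate is optimal within $I_i$, and backward induction gives
\begin{equation}\label{DP}
V_i^+=\tfrac12\big(\cT_iV^+_{i-1}+\cT_iV^-_{i-1}\big),\qquad V_i^-=\cT_i\big(\tfrac12(V^+_{i-1}+V^-_{i-1})\big),
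\end{equation}
where
$$\cT_iV(x):=\min_y\Big\{\tau_if\Big(\frac{y-x}{\tau_i}\Big)+s_i(y-x)+V(y)\Big\}.$$
Put $H(m):=-h^{-1}(-m)$. If $V$ is convex and $C^1$, then so is $\cT_iV$. The minimizer $y$ is unique and satisfies
\begin{equation}\label{shear}
x=y+\tau_iH\big(s_i+V'(y)\big),\qquad(\cT_iV)'(x)=V'(y).
\end{equation}
In particular, $x\mapsto y$ is a bijection of $\bR$. Likewise, $(V_0^\pm)'$ is the inverse of the function $m\mapsto\int_{I_0}H(S_t+m)\,dt$.

We claim that there are $s,s',s''$ such that
$$2H(s+m)=H(s'+m)+H(s''+m)$$
holds for $m=0$ but not for all $m$. This is essentially the characterization of translation-equivariant means by \cite{Nagumo}. If the claim were false, each map $H(H^{-1}(\cdot)+m)$ would preserve midpoints and hence be affine. For $m\ne0$ it has no fixed point, so it would be a translation. Then $H$, and thus $h$, would be affine.

Take all $\tau_i=1$ and all $s_i=0$. On $I_0$, let $S=s$ if $\xi_0=-1$. If $\xi_0=1$, let $S$ equal $s'$ on the first half of $I_0$ and $s''$ on the second half. Then $(V_0^--V_0^+)'$ vanishes somewhere but not everywhere.

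Suppose that the same is true at level $i-1$. By \eqref{DP}, $V_i^-(x)\ge V_i^+(x)$. Equality holds if and only if the minimizer $y$ for the averaged function is a minimizer for both $V_{i-1}^+$ and $V_{i-1}^-$, that is, if and only if $(V^-_{i-1}-V^+_{i-1})'(y)=0$. So the nonnegative function $V_i^--V_i^+$ vanishes somewhere but not everywhere, and the same follows for its derivative. By induction, $V^-_{k+1}(X)>V^+_{k+1}(X)$ for some $X$. Lemma~\ref{Two} gives $\rho_k(f)<1$.

\emph{Part {\rm(c)}.} We first show that for every $n\ge1$ there are $v_0$, $m_0\in\partial f(v_0)$, $w\ne0$, and $L>0$ such that the nonnegative function
$$g(u):=\big(f(v_0+wu)-f(v_0)-m_0wu\big)/L$$
satisfies
\begin{equation}\label{corner}
g(u)\le1/n\quad\text{for $-1\le u\le n$},\qquad g(u)\ge n(-u-2)\quad\text{for $u\le-2$}.
\end{equation}
If the domain of $f$ has a finite endpoint $v_e$, take $v_0=v_e+2w$, where $w$ is small and points into the domain, and then take $L$ large.

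Otherwise $f$ is finite and \eqref{QS} fails for $M=(1+n^3)^{n+1}$. After a reflection, which amounts to changing the sign of $w$, there are $v$ and $w>0$ such that
$$a_j:=h\big(v+(n+1)w\big)-h(v-jw),\qquad0\le j\le n+1,$$
satisfy $a_{n+1}>Ma_0$. Hence $a_{j+1}>(1+n^3)a_j$ for some $j\le n$. Take
$$v_0:=v-(j-1)w,\qquad m_0:=h(v_0),\qquad L:=(a_{j+1}-a_j)w/n.$$
On $(-1,n)$ the slopes of $g$ are bounded in absolute value by $a_jw/L\le n^{-2}$. To the left of $-2$ they are at most $-n$. This proves \eqref{corner}.

Now let $T=1$ and $X=-v_0$. Write $\dot x=v_0+wu$ and $S=-(L/w)R$. The constraint becomes $\int_0^1u_t\,dt=0$, and the gain of $x$ is $L\av{Ru-g(u)}$. Fix $0<\tau<1/2$. Let $I_{k+2}$ have length $1-\tau$, and let the other $k+2$ intervals have equal lengths. Define
$$r_0^+:=1,\quad r_0^-:=0,\qquad r_i^-:=\tfrac12(r^+_{i-1}+r^-_{i-1}),\quad r_i^+:=\tfrac12(r^+_{i-1}+r^-_i).$$
Then $r_i^+-r_i^-=4^{-i}$. Let $R=\ind{\xi_0=1}$ on $I_0$, let $R=r_i^-$ on $I_i$ for $1\le i\le k+1$, and let $R=r^-_{k+1}$ on $I_{k+2}$. By backward induction, $r_i^\pm$ is the value of optimally stopping $R$ in one of the intervals $I_i,\dots,I_0$, given $\xi_i=\pm1$. Take $n\ge(k+3)/\tau$.

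In the model with $\xi_{k+1}=1$, let $u=-1/(2(1-\tau))$ on $I_{k+2}$. Let $u=(k+2)/(2\tau)$ on the interval selected by the optimal stopping rule, and let $u=0$ elsewhere. By \eqref{corner},
$$\big(J(x^0)-J^*_+\big)/L\ge\tfrac12\,4^{-k-1}-1/n.$$

In the model with $\xi_{k+1}=-1$, let $N$ be the martingale in the Doob decomposition of the Snell envelope of $R$. It starts at $r^-_{k+1}$, so $N=R$ on $I_{k+2}$. It has at most $k+2$ jumps, each of size at most $1$, and hence $0\le N-R\le k+3\le n$. Every admissible $u$ satisfies $\av{Nu}=0$. So \eqref{corner} gives
$$\av{Ru-g(u)}=\av{-(N-R)u-g(u)}\le2\av{N-R}\le2(k+3)\tau.$$
We apply Lemma~\ref{Two} and let first $n\to\infty$ and then $\tau\downarrow0$. This yields $\rho_k(f)=0$.\qed

\bigskip

\noindent{\bf Proof of Theorem \ref{Power}:} Only the lower bound on $1-\rho_k(f)$ remains to be shown. We use \eqref{DP} and \eqref{shear}. Now $H(m)=H(1)m^\pi$ for $m>0$, where $\pi:=1/(p-1)\ne1$. Let
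$$P(r):=(3+r)^\pi-3^\pi,\qquad\sigma:=\tfrac12\big(P(1)+P(-1)\big).$$
Since $P$ is strictly convex or strictly concave, $\sigma\ne0$. We will fix a small $\zeta\le1/4$ and then a small $c>0$. The constants implied by $O(\cdot)$ depend only on $p$.

Call level $i$ \emph{regular} with data $(y,m,d,l)$, where $d,l>0$, if the functions
$$u_\pm(z):=\big((V_i^\pm)'(y+lz)-m\big)/d$$
are $C^2$ on $[-1,1]$ and satisfy
$$\{u_+(0),u_-(0)\}=\{1,-1\},\quad u_+'(0)+u_-'(0)=2,\quad|u'_\pm(0)-1|\le\zeta,\quad|u''_\pm|\le\zeta.$$
Take $\tau_0=1$ and $S=d\xi_0$ on $I_0$. Then $(V_0^\pm)'=h\mp d$. So level $0$ is regular with data $(1,h(1),d,d/h'(1))$ if $d$ is small enough.

Suppose that level $i-1$ is regular with data $(y,m,d,l)$. Choose $s_i:=3d-m$ and $\tau_i:=cl/H(d)$. We keep the scales $d$ and $l$ and move the origin of positions to $y+cl\,3^\pi$. By \eqref{shear}, $\cT_i$ then transforms a rescaled derivative $u$ into the function $\cS u$ given by
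$$\cS u\big(z+cP(u(z))\big)=u(z).$$
Let $u$ be one of $u_+$, $u_-$, and $\bar u:=(u_++u_-)/2$. Then $|u|\le5/2$ on $[-1,1]$, so the map $z\mapsto z+cP(u(z))$ is within $O(c)$ of the identity in $C^2$. For small $c$, it follows that $\cS u$ is $C^2$ on $[-1/2,1/2]$, with
$$(\cS u)''=O(1),\qquad(\cS u)'(0)=u'(0)+O(c),\qquad\cS u(0)=u(0)-c\,u'(0)P(u(0))+O(c^2).$$
By \eqref{DP}, the rescaled derivatives at level $i$ are $(\cS u_++\cS u_-)/2$ and $\cS\bar u$. Both have slope $1+O(c)$ at $0$. Their values at $0$ are $-c\,(\sigma+O(\zeta)+O(c))$ and $0$.

For small $\zeta$ and $c$, half the distance between these two values is a number $d'\in[c|\sigma|/4,c|\sigma|]$. Let $l'$ be $d'$ divided by the mean of the two slopes. We recenter at the midpoint of the two values and rescale by $d'$ and $l'$. The slopes at $0$ then are $1+O(c)$ and have sum $2$, and the second derivatives are $O(l'^2/d')=O(c)$. If $c$ is small relative to $\zeta$, level $i$ is therefore regular with scales $dd'$ and $ll'$.

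By induction, level $k+1$ is regular with some data $(y,m,d,l)$. In each step the scales are multiplied by factors in a fixed compact subset of $(0,1)$, and the centers move by at most a constant times the current scales. So the centers and the prices are bounded uniformly in $k$. Moreover, there is a constant $\Lambda>1$, independent of $k\ge1$, such that $dl\ge\Lambda^{-k}$ and the total horizon satisfies $1\le T\le\Lambda^k$.

Regularity gives $|u_+-u_-|\ge2-3\zeta\ge1$ on $[-1,1]$. Since $V^-_{k+1}-V^+_{k+1}$ is nonnegative, it is thus at least $dl$ at one of the two points $y\pm l$. Let $X$ be that point. With $\bar s:=\sup|S|$ we have
$$J(x^0)-J^*_+\le\bar s|X|+Tf(X/T)+Tf^*(\bar s)\le\Lambda'T$$
for a constant $\Lambda'$ independent of $k$. Lemma~\ref{Two} now yields
$$1-\rho_k(f)\ge\frac{J^*_--J^*_+}{J(x^0)-J^*_+}\ge\frac1{\Lambda'\Lambda^{2k}},$$
which is at least $\vartheta^k$ for some $\vartheta\in(0,1)$.\qed

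\end{document}
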